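# Oracle-Efficient Logarithmic Regret for Online Portfolio Selection with Convex Transaction Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a polynomial-time algorithm for online portfolio selection with adversarial transaction costs which obtains logarithmic regret from an offline optimization oracle. We assume $n$ assets with returns in $[1/R,R]$, an oblivious adversary, and convex costs which are announced before each trade and have marginal rate at most $1/4$. The expected regret against the best constant rebalanced portfolio is then $O(n\log T+n^{12}\log(nR))$. The oracle only maximizes past log-wealth plus a linear term, up to constant additive error. The previous rate with such an oracle was $O(\sqrt T)$.

The result follows from a general reduction, based on a continuous isolation lemma: with this oracle, competing with a non-convex family of strategies reduces to competing with small balls of strategies. In a two-asset market without costs, the reduction also gives regret $n^{O(k)}T^{2/(k+2)}$ against strategies with $n$ parameters and $k$ bounded derivatives. For every $k\ge4$, we show that this exponent is optimal among algorithms which use this oracle and polynomially many evaluations of the strategies.

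## 1 Introduction

The universal portfolio of Cover [1991] divides its wealth among all constant rebalanced portfolios (CRPs) over $n$ assets, and has regret $O(n\log T)$ on every sequence of $T$ returns. Blum and Kalai [1997] showed that this guarantee survives proportional transaction costs. The standard efficient implementations do not carry over, because they rely on log-wealth being concave in the portfolio, which fails once rebalancing is costly.

Brown and Zhang study costs which vary adversarially over time, as market impact does, and give two main algorithms. The first, UP-M, has regret $O(n\log T)$ for monotone costs, but maintains about $T^n$ portfolios. The second, FTPL-M, needs only an oracle which finds the best CRP in hindsight after a linear perturbation, but its regret grows as $\sqrt T$. They express doubt that, for general costs, a bounded-precision optimizer can replace the integration behind the logarithmic rate. The underlying question is whether being able to find the best strategy is enough to do as well as a mixture of all strategies.

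In this paper, we show that it is enough for CRPs with convex costs, under the conditions listed below and up to an additive term independent of $T$. After a single random linear perturbation, the strategies which are close to the lead fit into polynomially many small balls, and the oracle can list these balls. We give each ball a small amount of capital. A strategy that comes from far behind to take the lead multiplies this capital by enough to make up for its small size, so changes of leader cost nothing.

### 1.1 Our Contributions

Throughout, returns are bounded, the adversary is oblivious, and the oracle maximizes the unweighted sum of past log-returns plus a linear term.

**From local to global regret.** Suppose that on each ball of radius $\rho$ in an $n$-parameter family of strategies we can efficiently obtain regret $\Lambda$, plus $\delta$ per round. We give an oracle-efficient algorithm for the whole family with regret $O(\Lambda+\log T)+\delta T+O\big(n^8\rho^{-2}(1+\Lambda/\log T)\big)$, for a fixed bound on returns (Theorem 1).

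**Logarithmic regret with transaction costs.** For convex costs with marginal rate at most $1/4$, announced before each trade, we obtain expected regret $O(n\log T+n^{12}\log(nR))$. The algorithm runs in polynomial time and makes $O(n^2\log n)$ oracle calls per round (Theorem 2). To our knowledge this is new even for a fixed percentage fee. The additive term is not optimized, and the bound improves on FTPL-M only for long horizons. FTPL-M also allows non-convex costs revealed after trading, which we do not.

**Optimal rates for smooth families.** For two-asset strategies with $k$ bounded derivatives and no costs, we obtain regret $n^{O(k)}T^{2/(k+2)}$ (Theorem 3). For $k\ge4$ we prove a lower bound of $\Omega(T^{2/(k+2)})$, provided $n\ge50\log T$ and the strategies are evaluated at most $e^{n/16}$ times. For $k=1$ the lower bound is $\Omega(\sqrt T)$ (Theorem 4). Hence this oracle cannot replace integration for general families, and Theorem 2 must use the structure of CRPs.

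### 1.2 Related Work

**Regret minimization for portfolio selection.** Without costs, logarithmic regret is attainable in polynomial time [Kalai and Vempala, 2000, Hazan et al., 2007, Jézéquel et al., 2022]. We use the last two algorithms as subroutines. The closest results with costs are those of Blum and Kalai [1997] and of Brown and Zhang.

**Oracle methods.** Agarwal et al. [2019] introduced linearly perturbed oracles for non-convex online learning, and Suggala and Netrapalli [2019] obtained the $\sqrt T$ rate. Charikar et al. [2026] interpolate between this rate and $\log T$ by exploiting strong convexity, which we do not have. In a different, smoothed model, Bhatt et al. [2023] ask whether mixture methods can be made oracle-efficient.

An oracle for arbitrary circuits would permit approximate integration by hashing [Stockmeyer, 1983]. We therefore allow only the kind of query that FTPL-M makes. Our lower bound borrows from Hazan and Koren [2016] the idea of hiding future leaders behind current ones.

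**Techniques.** Lemma 1 is a continuous relative of the isolation lemmas of Mulmuley et al. [1987], Beier and Vöcking [2006], and Röglin and Teng [2009]. Its proof uses ideas of Minty [1962] and of Brøndsted and Rockafellar [1965]. Lemma 2 adapts the barycentric spanners of Awerbuch and Kleinberg [2008]. Funding new experts by taxing old ones comes from Herbster and Warmuth [1998] and Hazan and Seshadhri [2009]. Section 4 uses shadow prices [Jouini and Kallal, 1995], approachability [Blackwell, 1956], specialists [Freund et al., 1997], and interleaving for delayed feedback [Weinberger and Ordentlich, 2002].

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for its unit ball in $\mathbb R^n$, and $|b|$ for the $\ell_1$ norm of a vector $b$. The simplex is $\Delta(n)$, the all-ones vector is $\mathbf 1$, and $\otimes$ is the coordinatewise product. Logarithms are natural, and $n,T\ge2$.

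## 2 Setting

The market has $d$ assets. An adversary fixes in advance returns $r_t\in[1/R,R]^d$ and cost functions $c_t$ for $t\in[T]$. In round $t$ we observe $c_t$, trade, and then observe $r_t$. We start with wealth $W_0=1$ in the uniform portfolio.

**Assumption 1** (Convex Costs). *Each $c_t:\mathbb R^d\to\mathbb R_+$ is convex, is $\frac14$-Lipschitz in the $\ell_1$ norm, and has $c_t(0)=0$.*

Trades and costs are measured per unit of wealth, and costs are paid out of the portfolio. A move from dollar holdings $b\in\mathbb R^d_+\setminus\{0\}$ to $h\in\mathbb R_+^d$ is *affordable* if

$$|h|+|b|\,c_t\!\left(\frac{h-b}{|b|}\right)\le|b|.$$

This covers proportional fees, per-asset impact with increasing marginal cost (as in the analysis of UP-M), and convex cross-impact. By convexity, sums and positive multiples of affordable pairs are affordable.

Rebalancing to $x\in\Delta(d)$ retains the fraction $\theta$ of wealth which solves $\theta+c_t(\theta x-b/|b|)=1$. The left side is strictly increasing in $\theta$, so the solution is unique, and it lies in $[3/5,1]$. The cost term of Brown and Zhang corresponds to $1-\theta$. Every per-round log-return lies in $[-B,B]$, where $B=\log(5R/3)$.

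**Benchmarks.** A *strategy family* is a compact set $\mathcal X\subseteq\mathbb B$ together with continuous log-returns $f_t:\mathcal X\to[-B,B]$, also fixed in advance. With $F_t=f_1+\dots+f_t$, regret is

$$\mathrm{Reg}(T)=\max_{x\in\mathcal X}F_T(x)-\log W_T.$$

For CRPs we have $d=n$, $\mathcal X=\Delta(n)$ and $f_t(x)=\log\theta_t(x)+\log(r_t^\top x)$. Here $\theta_t(x)$ is the fraction retained in moving from $r_{t-1}\otimes x$ to $x$, and $r_0=\mathbf 1$.

**The oracle.** In round $t$, given $\sigma\in\mathbb R^n$, the oracle returns $x\in\mathcal X$ with

$$F_{t-1}(x)+\sigma^\top x\ \ge\ \max_{x'\in\mathcal X}\big(F_{t-1}(x')+\sigma^\top x'\big)-1.$$

Running times are in the real-arithmetic model, with standard linear algebra and sampling operations. We access $c_t$ through Euclidean projection onto the convex set of affordable holdings. A projection, with its optimality multipliers and subgradient, counts as one step. For proportional fees it is a convex quadratic program.

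## 3 From Local to Global Regret

Here we reduce competing with a whole family to competing with one small ball.

**Definition 1.** A *$(\rho,\Lambda,\delta)$-local learner* is a deterministic trading algorithm which is given a center $z\in\mathbb R^n$, a starting round $s$, and initial holdings. For every $t\ge s$ and every $x\in\mathcal X$ with $\|x-z\|\le\rho$, its log-return over rounds $s,\dots,t$ must be at least

$$F_t(x)-F_{s-1}(x)-\Lambda-\delta(t-s+1).$$

### 3.1 Isolating the Near-Leaders

For a continuous $F:\mathcal X\to\mathbb R$ and a perturbation $\sigma$, define

$$\Phi(\sigma)=\max_{x\in\mathcal X}\big(F(x)+\sigma^\top x\big),\qquad \mathrm{gap}(x)=\Phi(\sigma)-F(x)-\sigma^\top x .$$

The function $\Phi$ is convex and 1-Lipschitz. Its $\alpha$-subdifferential

$$\partial_\alpha\Phi(\sigma)=\{y:\ \Phi(\sigma')\ge\Phi(\sigma)+y^\top(\sigma'-\sigma)-\alpha\ \text{ for all }\sigma'\}$$

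is a convex subset of $\mathbb B$. For every $x\in\mathcal X$ we have $\Phi(\sigma')\ge\Phi(\sigma)+x^\top(\sigma'-\sigma)-\mathrm{gap}(x)$. Hence $\partial_\alpha\Phi(\sigma)$ contains every convex combination of points of $\mathcal X$ whose average gap is at most $\alpha$. We first show that this set is usually small.

**Lemma 1** (Continuous Isolation). *Let $\Phi:\mathbb R^n\to\mathbb R$ be convex and 1-Lipschitz, and let $\sigma$ have density $\nu(\sigma)\propto e^{-\|\sigma\|/M}$. For all $\alpha>0$ and $\eta\in(0,1]$,*

$$\mathbb E\left[\frac{\mathrm{vol}(\partial_\alpha\Phi(\sigma)+\eta\mathbb B)}{\mathrm{vol}(\eta\mathbb B)}\right]\le\exp\left(1+\frac{2n^2\alpha}{M\eta^2}\right).$$

*Proof.* Let $\lambda=n^2\alpha/\eta^2$. The proximal map $P(z)=\arg\min_{w}\{\lambda\Phi(w)+\frac12\|w-z\|^2\}$ is 1-Lipschitz.

Take $y\in\partial_\alpha\Phi(\sigma)$ and $w=P(\sigma+\lambda y)$. Then $y+(\sigma-w)/\lambda$ is a subgradient of $\Phi$ at $w$, so

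$$\Phi(\sigma)\ge\Phi(w)+y^\top(\sigma-w)+\|\sigma-w\|^2/\lambda .$$

Adding $\Phi(w)\ge\Phi(\sigma)+y^\top(w-\sigma)-\alpha$ gives $\|\sigma-w\|\le\sqrt{\alpha\lambda}=\lambda\eta/n$.

Consequently, if $z=\sigma+\lambda y$ with $y\in\partial_\alpha\Phi(\sigma)+\eta\mathbb B$, then $\|\sigma-P(z)\|\le\lambda\eta(1+1/n)$. Also $\|z-\sigma\|\le2\lambda$, so $\nu(\sigma)\le e^{2\lambda/M}\nu(z)$. Changing variables from $y$ to $z$ and integrating over $\sigma$ first,

$$\mathbb E\,\mathrm{vol}(\partial_\alpha\Phi(\sigma)+\eta\mathbb B)\le\lambda^{-n}e^{2\lambda/M}\int\nu(z)\,\mathrm{vol}\big(\lambda\eta(1+\tfrac1n)\mathbb B\big)\,dz\le e^{1+2\lambda/M}\,\mathrm{vol}(\eta\mathbb B).\qquad\square$$

A near-leader may lie below the concave envelope of $F$, in which case no linear perturbation makes it optimal. We can nonetheless cover all near-leaders.

**Lemma 2** (Covering). *Let $\alpha\ge1$, $\rho\in(0,1]$ and $\eta=\rho/(16n^{5/2})$. With $O(n^2\log(n/\rho))$ oracle calls for $F$ and polynomial further time, we can describe a grid of $N$ centers such that every $x\in\mathcal X$ with $\mathrm{gap}(x)\le\alpha$ is within distance $\rho$ of a center, and*

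$$N\le\frac{\mathrm{vol}(\partial_{4\alpha}\Phi(\sigma)+\eta\mathbb B)}{\mathrm{vol}(\eta\mathbb B)}.$$

### 3.2 Funding the Near-Leaders

Our algorithm divides its holdings into accounts, each run by a local learner.

> **Algorithm 1** Fund the Near-Leaders (FNL)
>
> **Input:** a $(\rho,\Lambda,\delta)$-local learner and the oracle.
>
> Set $\alpha=\Lambda+2B+5\log T$ and $M=2^{11}n^7\alpha/(\rho^2\log T)$. Draw $\sigma$ once, with density proportional to $e^{-\|\sigma\|/M}$. Place all holdings in an idle account, which never trades.
>
> **For** $t=1$ to $T$:
> 1. Let $b$ be the total holdings of all accounts. Withdraw a fraction $1/T$ of each account's holdings.
> 2. Apply Lemma 2 to $F_{t-1}$ and $\sigma$, obtaining $N_t$ centers.
> 3. If $N_t\le T^4$, open an account with holdings $T^{-5}b$ for each center, and start a local learner there.
> 4. Put the unused withdrawals in the idle account.
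> 5. Let every local learner choose its trade. Play the portfolio proportional to the resulting total holdings.

**Theorem 1.** *Suppose Assumption 1 holds and a strategy family has a $(\rho,\Lambda,\delta)$-local learner with $\rho\le1$ and $\Lambda,\delta\ge0$. Then FNL satisfies*

$$\mathbb E[\mathrm{Reg}(T)]\le\Lambda+\delta T+O(B+\log T)+O\!\left(\frac{n^8}{\rho^2}\Big(1+\frac{\Lambda+B}{\log T}\Big)\right).$$

*It makes $O(n^2\log(n/\rho))$ oracle calls per round, runs at most $T^5$ local learners, and otherwise takes polynomial time.*

*Proof Sketch.* Lemmas 1 and 2 give $\mathbb E N_t\le eT$, so the cap in step 3 is rarely exceeded. Consider the current perturbed leader, and the first round in which its gap was at most $\alpha$. Unless this was round 1, it has since gained almost $\alpha$ on the leader of that time. This gain pays for both the small opening balance of its account and the local regret $\Lambda$. By induction, total wealth keeps pace with the perturbed optimum. The full proof is in Section 6. $\square$

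## 4 Logarithmic Regret with Adversarial Transaction Costs

Here we construct a local learner for CRPs. Log-wealth need not be concave even on a small ball, so we first replace costs with prices. A *quote* for holdings $b$ in round $t$ is a pair $(p,q)$ of vectors such that:

- **(Q1)** $q^\top h'\le p^\top b'$ for every affordable pair $(b',h')$;
- **(Q2)** $p^\top b=1$;
- **(Q3)** all coordinates of $|b|p$ and $|b|q$ lie in $[\frac37,\frac73]$, and $q_i\le\frac53q_j$ for all $i,j$.

By (Q1), no competitor trades on better terms than a quote offers. The next lemma says that we can nearly achieve the quoted terms on average, however our demand depends on the quote.

**Lemma 3** (Clearing). *Suppose Assumption 1 holds. Let $H$ assign a nonzero vector $H(q)\in\mathbb R^n_+$ to each quote for $b$, and let $\epsilon\in(0,1)$. With $O(n/\epsilon^2)$ projections and evaluations of $H$, we can find a finitely supported distribution $\mu$ on quotes such that the move from $b$ to*

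$$(1-\epsilon)\,\frac{\mathbb E_\mu[H(q)]}{\mathbb E_\mu[q^\top H(q)]}$$

*is affordable.*

At quoted prices, the return of a CRP $x$ is a linear function of $x$ divided by $q^\top x$. This denominator is the only remaining source of non-concavity, and near a fixed $x_0\in\Delta(n)$ we can expand its reciprocal as a geometric series.

Let $D$ be the largest integer with $(6n)^D\le T$. A *list* is a sequence $L=(L_1,\dots,L_D)$ of signed coordinate vectors $\pm e_i$. There are $(2n)^D\le T$ lists. The *stake* of a list is

$$a_L(q)=\frac1{3\,q^\top x_0}\sum_{j=0}^D\ \prod_{i=1}^j\frac{q^\top L_i}{10n\,q^\top x_0}.$$

Each list runs the following cost-free algorithm on fictitious returns.

**Proposition 4** (Jézéquel et al. [2022], Theorem 1.1). *Without transaction costs, there is a deterministic polynomial-time portfolio algorithm with regret $O(n\log(T+n))$ on every sequence of $T$ positive return vectors.*

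Padding a sequence with all-ones returns shows that the same bound holds on every prefix.

> **Algorithm 2** Local Shadow Pricing (LSP)
>
> **Input:** center $z$, starting round $s$, holdings $b_s$.
>
> Let $x_0$ be the projection of $z$ onto $\Delta(n)$. For each list $L$ and each parity, create an expert with weight $1$ and its own copy of the algorithm in Proposition 4.
>
> **For** $t=s$ to $T$:
> 1. Let $w_{L,t}$ and $x_{L,t}$ be the weights and portfolios of the experts with the parity of $t$. Set $H_t(q)=\sum_Lw_{L,t}\,a_L(q)\,x_{L,t}$.
> 2. Obtain $\mu_t$ from Lemma 3 with $\epsilon=1/T$. Rebalance to the portfolio proportional to $\mathbb E_{\mu_t}[H_t(q)]$. Set $\bar p_t=\mathbb E_{\mu_t}[p]$.
> 3. If $t>s$, give each expert of the other parity the return vector
> $$\tilde r_{L,t-1}=\mathbf 1+\mathbb E_{\mu_{t-1}}\big[a_L(q)(\bar p_t\otimes r_{t-1}-q)\big],$$
> and multiply its weight by $\tilde r_{L,t-1}^\top x_{L,t-1}$.

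**Lemma 5.** *Under Assumption 1, LSP runs in polynomial time and is a $(\rho,\Lambda,0)$-local learner for CRPs, with $\rho=1/(10n^{3/2})$ and $\Lambda=O(n\log(T+n)+B)$.*

**Theorem 2.** *Suppose an oblivious adversary chooses returns in $[1/R,R]^n$ and costs satisfying Assumption 1, with each cost function announced before trading. Then FNL with LSP has expected regret*

$$O\big(n\log T+n^{12}\log(nR)\big)$$

*against the best constant rebalanced portfolio. It runs in time $\mathrm{poly}(n,T)$ and makes $O(n^2\log n)$ oracle calls per round.*

*Proof.* Insert Lemma 5 into Theorem 1. We have $\rho^{-2}=100n^3$ and $(\Lambda+B)/\log T=O(n\log n+B)$. $\square$

## 5 Optimal Rates for Smooth Strategy Families

Here we consider families about which only smoothness is known. There are two assets and no costs, with returns $(1+y_t/2,\,1-y_t/2)$ for $y_t\in[-1,1]$. The portfolio $(\frac{1+\xi}2,\frac{1-\xi}2)$ has *exposure* $\xi\in[-1,1]$ and return $1+\xi y_t/2$. For $y_t=\pm1$ this is sequential probability assignment with probabilities bounded away from 0 and 1.

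A family is *$k$-smooth* if strategy $x\in\mathcal X$ takes exposure $g_t(x)$, where $g_t:\mathbb B\to[-\frac12,\frac12]$ has continuous partial derivatives of orders $1,\dots,k$, all bounded by 1 in absolute value. The set $\mathcal X$ need not be convex. In round $t$, a *value query* returns the value and derivatives of any $g_s$ with $s\le t$ at a chosen point. With exponentially many value queries, dividing wealth over a grid gives regret $O(n\log(nT))$ for every $k\ge1$.

### 5.1 Upper Bound

**Theorem 3.** *For every fixed $k\ge1$, there is an algorithm with expected regret $n^{O(k)}T^{2/(k+2)}$ against any $k$-smooth family. Its running time, and its numbers of oracle calls and value queries, are $\mathrm{poly}(n^k,T)$.*

*Proof Sketch.* On a ball of radius $\rho$, we learn over Taylor features. This gives $\Lambda=n^{O(k)}\log T$ and $\delta=(n\rho)^k$, and we balance $\delta T$ against $\rho^{-2}$ in Theorem 1. $\square$

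### 5.2 Lower Bound

**Theorem 4.** *Fix $k\ge4$. Let $T$ be sufficiently large and $n\ge50\log T$. Consider any randomized algorithm which makes at most $e^{n/16}$ value queries and any number of calls to an exact oracle for $F_{t-1}(x)+\sigma^\top x$. There are a $k$-smooth family with finite $\mathcal X$, a return sequence, and a tie-breaking rule for the oracle on which its expected regret is $\Omega(T^{2/(k+2)})$. For $k=1$, the same holds with $\Omega(\sqrt T)$.*

*Proof Sketch.* Returns are fair coin flips, and strategies lie in nested convex layers. In each stage, two types of strategy bet against each other, and the winning type gains a constant in expectation. Hidden strategies of the losing type in deeper layers then catch up, using advance knowledge of the coins. While they do so, they lie inside the convex hull of strategies that are at least as wealthy, so the oracle never reveals them. The full proof is in Section 8. $\square$

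For $n=\lceil\log^2T\rceil$, the query limit is superpolynomial, and Theorems 3 and 4 match up to polylogarithmic factors when $k\ge4$. For $k=1$, Theorem 4 matches the exponent of Suggala and Netrapalli [2019]. The lower bound does not cover oracles which can reweight past rounds.

## References

N. Agarwal, A. Gonen, and E. Hazan. Learning in non-convex games with an optimization oracle. *COLT*, 2019.

B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 74(1), 2008.

R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.*, 35(4), 2006.

A. Bhatt, N. Haghtalab, and A. Shetty. Smoothed analysis of sequential probability assignment. arXiv:2303.04845, 2023.

D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*, 6(1), 1956.

A. Blum and A. Kalai. Universal portfolios with and without transaction costs. *COLT*, 1997.

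A. Brøndsted and R. T. Rockafellar. On the subdifferentiability of convex functions. *Proc. AMS*, 16, 1965.

W. Brown and Y. Zhang. Online portfolio selection with adversarial transaction costs. Manuscript.

M. Charikar, C. Pabbaraju, and A. Tewari. From non-convex to strongly convex: Curvature-adaptive FTPL for online optimization. arXiv:2606.02948, 2026.

T. M. Cover. Universal portfolios. *Mathematical Finance*, 1(1), 1991.

Y. Freund, R. E. Schapire, Y. Singer, and M. K. Warmuth. Using and combining predictors that specialize. *STOC*, 1997.

E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 69, 2007.

E. Hazan and T. Koren. The computational power of optimization in online learning. *STOC*, 2016.

E. Hazan and C. Seshadhri. Efficient learning algorithms for changing environments. *ICML*, 2009.

M. Herbster and M. K. Warmuth. Tracking the best expert. *Machine Learning*, 32, 1998.

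R. Jézéquel, D. M. Ostrovskii, and P. Gaillard. Efficient and near-optimal online portfolio selection. arXiv:2209.13932, 2022.

E. Jouini and H. Kallal. Martingales and arbitrage in securities markets with transaction costs. *J. Econ. Theory*, 66, 1995.

A. Kalai and S. Vempala. Efficient algorithms for universal portfolios. *FOCS*, 2000.

G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.*, 29, 1962.

K. Mulmuley, U. V. Vazirani, and V. V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 7, 1987.

H. Röglin and S.-H. Teng. Smoothed analysis of multiobjective optimization. *FOCS*, 2009.

L. Stockmeyer. The complexity of approximate counting. *STOC*, 1983.

A. S. Suggala and P. Netrapalli. Online non-convex learning: Following the perturbed leader is optimal. arXiv:1903.08110, 2019.

M. J. Weinberger and E. Ordentlich. On delayed prediction of individual sequences. *IEEE Trans. Inf. Theory*, 48(7), 2002.

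## 6 Proofs for Section 3

### 6.1 Proof of Lemma 2

Let $K=\partial_{4\alpha}\Phi(\sigma)$, and let $x_0$ be the oracle's answer to $\sigma$. Then $\mathrm{gap}(x_0)\le1\le\alpha$, so $x_0\in K$.

**The procedure.** Maintain an invertible matrix $V$ with columns $v_1,\dots,v_n$, starting from $V=\eta I$. Let $u_1,\dots,u_n$ be the rows of $V^{-1}$. Make one replacement at a time by the following rules, until neither applies.

1. If $|u_i^\top\eta e_j|>2$ for some $i,j$, replace $v_i$ by $\eta e_j$.
2. Otherwise, for each $i$ and each $u\in\{u_i,-u_i\}$, query the oracle at $\sigma+\alpha u$. If some answer $x$ has $a:=u^\top(x-x_0)>2$, replace $v_i$ by $\frac2a(x-x_0)$.

The first rule keeps every query within distance $2\alpha\sqrt n/\eta$ of $\sigma$. Replacing $v_i$ by $v$ multiplies $|\det V|$ by $|u_i^\top v|\ge2$. All columns have norm at most 2, so there are at most $n\log_2(2/\eta)$ replacements. This gives the number of oracle calls.

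For the answer $x$ to $\sigma+\alpha u$ and any $x'\in\mathcal X$, the oracle guarantee reads

$$\mathrm{gap}(x)+\alpha u^\top(x'-x)\le\mathrm{gap}(x')+1.\tag{1}$$

Taking $x'=x_0$ gives $\mathrm{gap}(x)\le2\alpha+\alpha a$. If $a>2$, the combination $(1-\frac2a)x_0+\frac2ax$ therefore has average gap at most $3\alpha+2\alpha/a\le4\alpha$. So every column either equals some $\eta e_j$ or lies in $K-x_0$.

**The cover.** At termination, every answer has $a\le2$. If $\mathrm{gap}(x')\le\alpha$, then (1) gives $u^\top(x'-x)\le2$. Hence $|u_i^\top(x'-x_0)|\le4$ for all $i$, and so $x'\in x_0+4\sqrt n\,V\mathbb B$.

Let $s_1,\dots,s_n$ be the singular values of $V$. In the basis of left singular vectors, this ellipsoid lies in a box with sides $8\sqrt n\,s_i$. Cut side $i$ into $\lceil4ns_i/\rho\rceil$ equal parts, each of length at most $2\rho/\sqrt n$. Every resulting cell is within distance $\rho$ of its center. There are $N=\prod_i\lceil4ns_i/\rho\rceil$ centers.

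**Its size.** Let $S=x_0+\mathrm{conv}\{0,v_1,\dots,v_n\}$. Every point of $S$ is within distance $\eta$ of $K$, as we see by deleting the terms which involve columns $\eta e_j$.

The simplex $\mathrm{conv}\{0,e_1,\dots,e_n\}$ contains a ball of radius $1/(2n)$. Thus $S$ contains a translate of $V\mathbb B/(2n)$, and hence a box with sides $s_i/n^{3/2}$. A grid of spacing $4\eta$ in this box has $\prod_i(1+\lfloor4ns_i/\rho\rfloor)\ge N$ points.

Moving each grid point by at most $\eta$ gives $N$ points of $K$ at mutual distance at least $2\eta$. The balls of radius $\eta$ around them have disjoint interiors and lie in $K+\eta\mathbb B$. $\square$

### 6.2 Proof of Theorem 1

Let $\tilde W_t$ be the total wealth of the accounts after round $t$. Their combined trade is affordable. By induction, our actual holdings are their total holdings times a factor of at least 1, so $W_t\ge\tilde W_t$. Withdrawals only rescale an account. We may therefore run each local learner as if there were none, losing a factor $1-1/T\ge e^{-2/T}$ per round.

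Since $F_{t-1}$ does not depend on $\sigma$, Lemmas 1 and 2 give

$$\mathbb E N_t\le\exp\left(1+\frac{2^{11}n^7\alpha}{M\rho^2}\right)=eT.$$

By Markov's inequality and a union bound, all $N_t$ are at most $T^4$ except with probability $e/T^2$. Regret never exceeds $2BT$, so the exceptional event contributes $O(B)$. Assume from now on that it does not occur.

Write $\Phi_t$ and $\mathrm{gap}_t$ for the perturbed optimum and the gaps of $F_t$ at $\sigma$. A gap changes by at most $2B$ per round. With $\delta'=\delta+2/T$, we claim that

$$\log\tilde W_t\ge\Phi_t-\Phi_0-\alpha-\delta't\qquad(0\le t\le T).\tag{2}$$

This holds for $t=0$. For $t\ge1$, choose $x$ with $\mathrm{gap}_t(x)=0$. Then $\mathrm{gap}_{t-1}(x)\le2B\le\alpha$, so there is a first round $s\le t$ with $\mathrm{gap}_{s-1}(x)\le\alpha$.

In round $s$ we opened an account of value $T^{-5}\tilde W_{s-1}$ whose center is within $\rho$ of $x$. Since

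$$F_t(x)-F_{s-1}(x)=\Phi_t-\Phi_{s-1}+\mathrm{gap}_{s-1}(x),$$

this account alone shows that

$$\log\tilde W_t\ge\log\tilde W_{s-1}+\Phi_t-\Phi_{s-1}-\delta'(t-s+1)+\big[\mathrm{gap}_{s-1}(x)-\Lambda-5\log T\big].$$

If $s=1$, the bracket is at least $-\alpha$ and $\tilde W_0=1$, which gives (2). If $s>1$, then $\mathrm{gap}_{s-2}(x)>\alpha$, so $\mathrm{gap}_{s-1}(x)>\alpha-2B=\Lambda+5\log T$. The bracket is then positive, and (2) follows from the induction hypothesis at $s-1$.

Finally, $\Phi_T-\Phi_0\ge\max_xF_T(x)-2\|\sigma\|$ and $\mathbb E\|\sigma\|=nM$. Therefore

$$\mathbb E[\mathrm{Reg}(T)]\le\alpha+\delta T+2+2nM+O(B),$$

which is the stated bound. The resource bounds follow from Lemma 2 and the cap in step 3. $\square$

## 7 Proofs for Section 4

### 7.1 Proof of Lemma 3

By scaling, assume $|b|=1$. Let $G(h)=\mathbf 1^\top h+c_t(h-b)-1$, so that the affordable set is $\mathcal P=\{h\ge0:G(h)\le0\}$. The function $G$ is convex and $\frac54$-Lipschitz in the $\ell_1$ norm, and $G(0)\le-\frac34$.

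**Quotes from subgradients.** Let $\pi$ be a subgradient of $c_t$ at a point $v$ with $|v|\le2$, and put $\gamma=\pi^\top v-c_t(v)$. Then $\|\pi\|_\infty\le\frac14$ and $\gamma\in[0,\frac12]$, and $c_t(w)\ge\pi^\top w-\gamma$ for all $w$. Define

$$Z=1+\pi^\top b+\gamma\in[\tfrac34,\tfrac74],\qquad q=\frac{\mathbf 1+\pi}Z,\qquad p=\frac{\mathbf 1+\pi+\gamma\mathbf 1}Z.$$

Every affordable $(b',h')$ satisfies $|h'|+\pi^\top(h'-b')-\gamma|b'|\le|b'|$, which is (Q1). Properties (Q2) and (Q3) follow from the formulas. The normalized demand $u(q)=H(q)/(q^\top H(q))$ satisfies $q^\top u(q)=1$ and $|u(q)|\le\frac73$.

**The iteration.** The first quote comes from $v=\pi=0$. After $j$ quotes, let $\bar u_j$ be the average of their normalized demands. If $\bar u_j\in\mathcal P$, stop. Otherwise let $y$ be its projection onto $\mathcal P$. Since $G(0)<0$, the optimality conditions give

$$\bar u_j-y=\lambda(\mathbf 1+\pi)-\chi,$$

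where $\pi\in\partial c_t(y-b)$, $\lambda\ge0$, $\lambda G(y)=0$, $\chi\ge0$ and $\chi^\top y=0$.

If $\lambda=0$, then $\bar u_j\ge0$ forces $\chi=0$ and $\bar u_j=y$, a contradiction. So $G(y)=0$. Take the next quote from this $\pi$ and $v=y-b$. The equation $G(y)=0$ says that $q^\top y=1$, and therefore

$$(\bar u_j-y)^\top(u(q)-y)=-\chi^\top u(q)\le0.$$

Let $d_j$ be the Euclidean distance from $\bar u_j$ to $\mathcal P$. As $\|u(q)-y\|\le\frac{10}3$,

$$(j+1)^2d_{j+1}^2\le\|j(\bar u_j-y)+u(q)-y\|^2\le j^2d_j^2+(10/3)^2.$$

Together with $d_1\le\frac73$, this gives $d_j\le\frac{10}{3\sqrt j}$, and so $G(\bar u_j)\le\frac{25}6\sqrt{n/j}$. After at most $\lceil32n/\epsilon^2\rceil$ steps we have $G(\bar u_j)\le\frac34\epsilon$. By convexity,

$$G((1-\epsilon)\bar u_j)\le(1-\epsilon)G(\bar u_j)+\epsilon G(0)\le0.$$

Let $\mu$ give each of the $j$ quotes probability proportional to $1/(q^\top H(q))$. Then $\mathbb E_\mu[H(q)]/\mathbb E_\mu[q^\top H(q)]=\bar u_j$. $\square$

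### 7.2 Proof of Lemma 5

There are at most $2T$ experts, and each round uses $O(nT^2)$ projections and evaluations of $H_t$. The running time is therefore polynomial. Write $b_\tau$ for the holdings of LSP before it trades in round $\tau$, and $\mathbb E_\tau$ for expectation under $\mu_\tau$.

By (Q3), each factor in the products defining $a_L$ has absolute value at most $1/(6n)$. The sum in that definition thus lies in $[\frac45,\frac65]$, and

$$0<a_L(q)\,q_i\le\tfrac23\quad\text{for all }i.\tag{3}$$

In particular, all fictitious returns are at least $\frac13$, and all weights stay positive.

**The weights stay small.** Let $w=\sum_Lw_{L,\tau}$ and $Y=\mathbb E_\tau[q^\top H_\tau(q)]$. By (3), $Y\le w$. The update for round $\tau$ changes $w$ to

$$w+(\bar p_{\tau+1}\otimes r_\tau)^\top\mathbb E_\tau[H_\tau(q)]-Y.$$

By Lemma 3, $b_{\tau+1}\ge(1-\frac1T)\,r_\tau\otimes\mathbb E_\tau[H_\tau(q)]/Y$ coordinatewise. By (Q2), $\bar p_{\tau+1}^\top b_{\tau+1}=1$. So the middle term is at most $Y/(1-\frac1T)$, and the new total is at most $w/(1-\frac1T)$.

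Each parity starts with total weight at most $T$, so no weight ever exceeds $4T$. An expert's weight is the wealth of its cost-free algorithm on its fictitious returns. Applying Proposition 4 to both parities gives, for every list $L$, every $x\in\Delta(n)$ and every $t\ge s$,

$$\sum_{\tau=s}^{t-1}\log(\tilde r_{L,\tau}^\top x)\le O(n\log(T+n)).\tag{4}$$

**Averaging over lists.** Fix $x\in\Delta(n)$ with $\|x-z\|\le\rho$. Then $|x-x_0|\le\sqrt n\rho=1/(10n)$. Define

$$\ell_\tau(q)=\log\frac{\bar p_{\tau+1}^\top(r_\tau\otimes x)}{q^\top x}.$$

By (Q3) and the bound on per-round returns, $|\ell_\tau(q)|=O(B)$ on the support of $\mu_\tau$. Put $\kappa_L(q)=a_L(q)\,q^\top x$, which lies in $[0,1]$ by (3). Concavity of the logarithm gives

$$\log(\tilde r_{L,\tau}^\top x)=\log\mathbb E_\tau\big[1-\kappa_L(q)+\kappa_L(q)e^{\ell_\tau(q)}\big]\ge\mathbb E_\tau[\kappa_L(q)\,\ell_\tau(q)].\tag{5}$$

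The vector $10n(x_0-x)$ has $\ell_1$ norm at most 1, so it is the mean of a distribution on signed coordinate vectors. Draw the entries of $L$ independently from this distribution. With $\zeta=q^\top(x_0-x)/q^\top x_0$, we get

$$\mathbb E_L[\kappa_L(q)]=\frac{1-\zeta}3\sum_{j=0}^D\zeta^j=\frac{1-\zeta^{D+1}}3.$$

Here $|\zeta|^{D+1}\le(6n)^{-(D+1)}<1/T$. Averaging (4) and (5) over $L$ therefore yields

$$\sum_{\tau=s}^{t-1}\mathbb E_\tau[\ell_\tau(q)]\le O(n\log(T+n)+B).\tag{6}$$

**Comparison with the CRP.** In round $\tau>s$, the move from $r_{\tau-1}\otimes x$ to $\theta_\tau(x)(r_{\tau-1}^\top x)\,x$ is affordable. By (Q1) and Jensen's inequality,

$$\log\theta_\tau(x)+\log(r_{\tau-1}^\top x)\le\log\big(\bar p_\tau^\top(r_{\tau-1}\otimes x)\big)-\mathbb E_\tau[\log q^\top x].$$

Sum over $\tau=s+1,\dots,t$, and use $\theta_s(x)\le1$ and $\log(r_t^\top x)\le B$. This gives

$$F_t(x)-F_{s-1}(x)\le\sum_{\tau=s}^{t-1}\mathbb E_\tau[\ell_\tau(q)]+\mathbb E_s[\log q^\top x]-\mathbb E_t[\log q^\top x]+B.$$

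By (Q3), the difference of the last two expectations is at most $\log(|b_t|/|b_s|)+O(1)$. This is at most $\log(|b_{t+1}|/|b_s|)+O(B)$. Since $\log(|b_{t+1}|/|b_s|)$ is the log-return of LSP over rounds $s,\dots,t$, the lemma follows from (6). $\square$

## 8 Proofs for Section 5

### 8.1 Proof of Theorem 3

We recall the guarantee for Online Newton Step.

**Proposition 6** (Hazan et al. [2007]). *On a convex domain of dimension $m$ and diameter $D$, with 1-exp-concave losses whose gradients have norm at most $G$, Online Newton Step has regret $O((1+GD)\,m\log T)$ on every prefix of $T$ rounds.*

Let $\rho=T^{-1/(k+2)}/(4n)$, and let $x_0$ be the projection of the given center onto $\mathbb B$. For each multi-index $\beta$ with $1\le|\beta|<k$, define the feature

$$\psi_{t,\beta}=\rho^{|\beta|}\,\partial^\beta g_t(x_0)/\beta!.$$

There are $m\le n^k$ features, and $|\psi_t|\le e^{n\rho}-1\le\frac12$. So for each $w\in[-1,1]^m$, the number $g_t(x_0)+w^\top\psi_t$ is a valid exposure. Its negative log-return is 1-exp-concave in $w$, with gradient norm at most 1. Online Newton Step on this cube has regret $n^{O(k)}\log T$.

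If $x\in\mathcal X$ is within $\rho$ of the center, then $\|x-x_0\|\le\rho$. The choice $w_\beta=((x-x_0)/\rho)^\beta$ gives the Taylor polynomial of $g_t$, which differs from $g_t(x)$ by at most $(n\rho)^k$. Log-return is 1-Lipschitz in the exposure, so we have a $(\rho,\,n^{O(k)}\log T,\,(n\rho)^k)$-local learner. Theorem 1 bounds the expected regret by

$$n^{O(k)}(\log T+\rho^{-2})+(n\rho)^kT\le n^{O(k)}T^{2/(k+2)}.\qquad\square$$

### 8.2 Proof of Theorem 4

We draw the whole instance at random in advance. Let $a\in(0,\frac1{10}]$ be a scale to be chosen, and let $J=\lfloor1/(100a^2)\rfloor$. Constants may depend on $k$.

**Directions.** Let $U$ be a maximal $5a$-separated set of unit vectors in $\mathbb R^{n-1}$. By the Gilbert–Varshamov bound, there is a code $\mathcal C\subseteq\{\pm1\}^{n-2}$ with relative distance at least $\frac14$ and size at least $e^{(n-2)/8}$. For $u\in U$, identify $u^\perp$ isometrically with $\mathbb R^{n-2}$, and put

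$$v(u,\omega)=\sqrt{1-a^2}\,u+a\,\omega/\sqrt{n-2}\qquad(\omega\in\mathcal C).$$

This unit vector is within $2a$ of $u$. Any two such vectors are at least $a$ apart.

**Sites.** Split $\mathcal C$ into $4J$ classes, each of size at least $\Gamma=\lfloor e^{(n-2)/8}/(4J)\rfloor$. Index the classes by a *layer* $j\in[J]$, a *type* $\iota=\pm1$ and a sign $\epsilon=\pm1$. Put $\varrho_j=\frac12-25a^2j\in[\frac14,\frac12]$. The *group* $(u,j,\iota,\epsilon)$ consists of the *sites*

$$\Big(\varrho_j\,v(u,\omega),\ \epsilon\sqrt{\varrho_j^2-\iota a^2}\Big)\in\mathbb B,$$

with $\omega$ in class $(j,\iota,\epsilon)$. Let $\mathcal X$ be the set of all sites. Distinct sites are at least $a/4$ apart. Independently *select* one uniformly random site from each group. The layers are nested in the following sense.

> **(N)** For every $\sigma\ne0$, layer $j$ and type $\iota$, some selected site of that layer and type has a strictly larger inner product with $\sigma$ than every site in a later layer.

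To see this, write $\sigma=(\sigma',\sigma_n)$. Choose $u\in U$ within $5a$ of the direction of $\sigma'$, and choose $\epsilon$ with $\epsilon\sigma_n=|\sigma_n|$. If $\sigma'=0$, any $u$ will do. The selected site of this group has inner product at least

$$\varrho_j\big(1-\tfrac{49}2a^2\big)\|\sigma'\|+(\varrho_j-4a^2)|\sigma_n|.$$

Every site in a later layer has inner product at most $\varrho_{j+1}\|\sigma'\|+(\varrho_{j+1}+4a^2)|\sigma_n|$, which is smaller.

**Exposures.** Fix a smooth function $\Psi:\mathbb R\to[0,1]$ which equals 1 at 0 and vanishes on $[1,\infty)$. For a site $p$, define the bump $\Psi_p(x)=\Psi(100\|x-p\|^2/a^2)$. The bumps have disjoint supports, and their partial derivatives of order $i\le k$ are $O(a^{-i})$.

We need a $k$-smooth function $\phi$ which equals $\iota/m$ at every site of type $\iota$, for an integer $m$.

- For $k\ge4$, take $m=\lceil2/a^2\rceil$ and $\phi(x',x_n)=(\|x'\|^2-x_n^2)/(ma^2)$.
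- For $k=1$, take $m=\lceil C/a\rceil$ for a large constant $C$, and $\phi=\frac1m\sum_{p\in\mathcal X}\iota(p)\Psi_p$.

The outcomes $y_t$ are independent uniform signs. There are $J$ stages, and stage $j$ has two phases.

1. *Contest,* lasting $m^2$ rounds. Set $g_t=\phi$ until the sum of the outcomes in this phase reaches $\pm m$, and set $g_t=0$ afterwards. Let $\tau\le m^2$ be the number of rounds with $g_t=\phi$, and let $Z$ be the sum of their outcomes. With $\kappa=1/(2m)$, a site of type $\iota$ gains $\iota AZ-A'\tau$ in log-wealth, where $A=\operatorname{artanh}\kappa\in[\kappa,2\kappa]$ and $A'=-\frac12\log(1-\kappa^2)\le\kappa^2$. The losing type trails by $D=2A|Z|\le2$.

2. *Catch-up,* lasting $L=\lceil C'a^{-k}\rceil$ rounds. Set $g_t=2y_t(e^{D/L}-1)\sum_p\Psi_p$, summing over the selected sites of the losing type in layers after $j$. These sites gain exactly $D$, and all other sites gain nothing. The coefficient has absolute value at most $8/L$, so $g_t$ is $k$-smooth for a large constant $C'$.

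Any remaining rounds have $g_t=0$. The stages take $J(m^2+L)$ rounds, which is $O(a^{-k-2})$ for $k\ge4$ and $O(a^{-4})$ for $k=1$. We can therefore fit them into $T$ rounds with $J=\Omega(T^{2/(k+2)})$ and $J=\Omega(\sqrt T)$, respectively.

**The best strategy gains $\Omega(J)$.** By induction, at the start of stage $j$ all selected sites in layers $j,\dots,J$ have a common log-wealth $v_{j-1}$, and the other sites in those layers have no more. Here $v_0=0$ and $v_j=v_{j-1}+A|Z|-A'\tau$.

Optional stopping gives $\mathbb EZ^2=\mathbb E\tau$. Since $|Z|\le m$, we get $\mathbb E|Z|\ge\mathbb E\tau/m$. Since $Z^2+\tau\ge m^2$ always, we also get $\mathbb E\tau\ge m^2/2$. Hence

$$\mathbb E[v_j-v_{j-1}]\ge\Big(\frac\kappa m-\kappa^2\Big)\mathbb E\tau\ge\frac18,$$

and $\mathbb E\max_xF_T(x)\ge J/8$.

**The algorithm gains at most 1.** Let the oracle break ties by a fixed order which lists earlier layers first. At any time in stage $j$, the selected layer-$j$ sites of the currently leading type are at least as wealthy as every site in a later layer. By (N) and the tie-breaking rule, the oracle always answers from layers $1,\dots,j$. Its answers thus depend only on past outcomes and on the selections in those layers.

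Consider a second run of the algorithm with the same randomness, cut off after $e^{n/16}$ value queries. During stage $j$ of this run, answer value queries as if the catch-up bumps in layers after $j$ were absent.

Before trading in a round $t$ of stage $j$, the second run has seen only a function of its own randomness, the outcomes $y_1,\dots,y_{t-1}$, and the selections in layers $1,\dots,j$. This has two consequences. First, $y_t$ is independent of its exposure, so its expected log-wealth is at most 0. Second, each value query lies in the bump of at most one site. If that site is in a later layer, it is selected with probability at most $1/\Gamma$.

The two runs agree unless some query hits such a selected site, which has probability at most $e^{n/16}/\Gamma$. Their log-wealths never differ by more than $2T$. Since $J\le T$ and $n\ge50\log T$, for large $T$ the real run satisfies

$$\mathbb E\log W_T\le2Te^{n/16}/\Gamma\le16e^{1/4}\,T^2e^{-n/16}\le1.$$

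The expected regret over the random instance is therefore at least $J/8-1$, and some fixed instance achieves this bound. $\square$
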